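# Stochastic linear quadratic control with multiplicative and additive noises: an elementary proof that the dual program recovers the Q-function as its greatest optimal point

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the convex program that Guo, Jiang and Zhang associate with discounted linear quadratic regulation (LQR) under multiplicative and additive noises. Their main theorem identifies its optimal point with $(H^*,P^*)$, the Q-function matrix and the Riccati solution. Under their assumptions of mean square stabilizability and exact detectability, we prove for every discount factor in $(0,1)$ that $(H^*,P^*)$ is the greatest feasible point in the semidefinite order. The proof consists of one scaling argument and one decreasing sequence, which also establish the existence and uniqueness of $P^*$. It needs no multipliers, no stability property of the optimal closed loop and no result from Riccati theory. We also find all optimal points. They share the matrix $P^*$ and the same feedback gain, but their first component is never unique, so the original theorem must be understood as describing the greatest one.

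## 1. Introduction

The LQR problem can be solved through a Riccati equation or through a semidefinite program. For discrete-time systems with multiplicative noise, the two approaches are related in Zhou and Zhang (2012). Programs whose variable is the matrix of a Q-function are useful in reinforcement learning, because the gain can be read from that matrix without a model. For deterministic systems, such programs were developed by Lee and Hu (2019), Mehta and Meyn (2020), and Farjadnasab and Babazadeh (2022).

Guo, Jiang and Zhang (2025) treated systems with both multiplicative and additive noises. Their algorithms rest on their Theorem 2, which states that a certain dual program is solved by $(H^*,P^*)$, whatever the initial second moment and the additive noise covariance. They prove it by constructing multipliers that satisfy the Karush–Kuhn–Tucker (KKT) conditions. The shortest alternative known to us is to iterate a Bellman inequality along the optimal closed loop, as in Mehta and Meyn (2020). Both routes require the Riccati solution to have been constructed and its gain to have been proved stabilizing, at least for the discounted system.

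We show that this stability analysis can be left out altogether. Under the assumptions of Guo et al. (2025), recalled in Section 2, the contributions are the following.

1) We prove that $(H^*,P^*)$ dominates every feasible point. Optimality for every positive definite weight in the objective follows at once.

2) The proof starts from the definitions. The sequence that bounds the feasible points also constructs $P^*$, and uniqueness of $P^*$ comes from inspecting the kernel of one matrix.

3) We determine the whole optimal set. This corrects the uniqueness implicit in the wording of the original theorem and shows that every optimal point yields the same gain.

Only the model-based program is considered. Its derivation by duality and its sampled approximation are outside the scope of this paper.

*Notations:* $\mathcal S^n$ and $\mathcal S^n_+$ consist of the symmetric and the positive semidefinite $n\times n$ matrices, and $\preceq$ is the semidefinite order. A map is *monotone* if it preserves this order. We write $\mathbb N(D)$ for the kernel of $D$ and $\oplus$ for the block-diagonal sum. For an $m\times n$ gain $L$, put $\overline L=[\,I\ \ L^\top]^\top$.

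## 2. Problem formulation and preliminaries

The system, with an $n$-dimensional state and an $m$-dimensional input, is

$$x_{k+1}=Ax_k+Bu_k+(A_1x_k+B_1u_k)v_k+w_k. \tag{1}$$

The cost is $\sum_{k\ge0}\alpha^k\,\mathbb E[x_k^\top Qx_k+u_k^\top Ru_k]$, where $\alpha\in(0,1)$, $Q\succeq0$ and $R\succ0$. Put $W=Q\oplus R$.

**Assumption 1.** The initial state $x_0$ and the sequences $\{v_k\}$ and $\{w_k\}$ are mutually independent. Each sequence is i.i.d. with mean zero. The scalar $v_k$ has variance $\sigma>0$, the vector $w_k$ has covariance $\Sigma\succ0$, and $X_0=\mathbb E[x_0x_0^\top]$ is finite and positive definite.

**Assumption 2.**

(i) System (1) is mean square stabilizable: under some feedback $u_k=Lx_k$, the moments $\mathbb E x_k$ and $\mathbb E[x_kx_k^\top]$ converge to limits that do not depend on $x_0$.

(ii) $(A,A_1|\sqrt Q)$ is exactly detectable (Zhang, Xie, & Chen, 2017): if a solution of $\xi_{k+1}=(A+v_kA_1)\xi_k$ with deterministic $\xi_0$ satisfies $\sqrt Q\,\xi_k=0$ almost surely for all $k$, then $\mathbb E\|\xi_k\|^2\to0$.

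For $P\in\mathcal S^n$, define the monotone map

$$\mathscr H(P)=W+\alpha[A\ \ B]^\top P[A\ \ B]+\alpha\sigma[A_1\ \ B_1]^\top P[A_1\ \ B_1].$$

Then $\overline L^\top\mathscr H(P)\overline L=W_L+\mathscr T_L(P)$, where $W_L=Q+L^\top RL$ and

$$\mathscr T_L(P)=\alpha(A+BL)^\top P(A+BL)+\alpha\sigma(A_1+B_1L)^\top P(A_1+B_1L).$$

For $F\in\mathcal S^{n+m}$ with lower right $m\times m$ block $F_{22}\succ0$, put

$$\mathscr P(F)=F_{11}-F_{12}F_{22}^{-1}F_{12}^\top,\qquad L_F=-F_{22}^{-1}F_{12}^\top .$$

Completing the square gives

$$F=(\mathscr P(F)\oplus0)+[-L_F\ \ I]^\top F_{22}\,[-L_F\ \ I]. \tag{2}$$

Since $[-L_F\ \ I]\,\overline L=L-L_F$, it follows that

$$\mathscr P(F)\preceq\overline L^\top F\,\overline L,\quad\text{with equality if and only if }L=L_F. \tag{3}$$

Thus $\mathscr P(F)$ is the least of the matrices $\overline L^\top F\overline L$, so $\mathscr P$ is monotone and preserves positive semidefiniteness. The Riccati map $\mathscr R=\mathscr P\circ\mathscr H$ is therefore a continuous monotone map of $\mathcal S^n_+$ into itself. For $P\succeq0$, (3) reads

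$$\mathscr R(P)\preceq W_L+\mathscr T_L(P),\quad\text{with equality for }L=L_{\mathscr H(P)}. \tag{4}$$

The generalized algebraic Riccati equation is

$$P=\mathscr R(P),\qquad P\succeq0. \tag{5}$$

As in Guo et al. (2025, Section 2), $P^*$ denotes its unique solution, $H^*=\mathscr H(P^*)$ is the Q-function matrix, and $L^*=L_{H^*}$ is the associated gain. That paper takes existence and uniqueness from Lai, Xiong and Shu (2023). A reader who does the same can skip the next lemma, which we prove so that nothing is imported.

**Lemma 1.** Under Assumptions 1 and 2(ii), equation (5) has at most one solution.

**Proof.** Let $P$ and $\widetilde P$ be solutions, and let $s$ be the largest number in $[0,1]$ such that $D=P-s\widetilde P\succeq0$. By symmetry, it suffices to show that $s=1$. Suppose that $s<1$. Applying (4) with $L=L_{\mathscr H(P)}$ to both solutions gives

$$D\succeq(1-s)W_L+\mathscr T_L(D). \tag{6}$$

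Let $x\in\mathbb N(D)$. Every term on the right of (6) is positive semidefinite, so each annihilates $x$. Hence $Qx=0$, $Lx=0$, and $Ax,\,A_1x\in\mathbb N(D)$.

The solution of $\xi_{k+1}=(A+v_kA_1)\xi_k$ with $\xi_0=x$ therefore stays in $\mathbb N(D)$, where $Q$ and $L$ vanish. Using (4) for $\widetilde P$ at each step, and then Assumption 2(ii), we get

$$x^\top\widetilde Px\le\alpha^k\,\mathbb E[\xi_k^\top\widetilde P\xi_k]\longrightarrow0 .$$

Thus $\widetilde P$ vanishes on $\mathbb N(D)$. Since $D$ is positive definite on $\mathbb N(D)^\perp$, we have $D\succeq\varepsilon\widetilde P$ for all small $\varepsilon>0$. This contradicts the maximality of $s$. ∎

**Remark 1.** The conclusion of Lemma 1 is standard; see Hager and Horowitz (1976) for the deterministic case. It is usually obtained by way of a stabilizing solution, as in Koshkin (2015). The device of taking the largest $s$ is borrowed from the uniqueness argument of Krasnosel'skii (1964) for concave operators on a cone. Here detectability takes the place of the strict positivity used in that argument.

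## 3. Model-based stochastic LQR via monotonicity

We first write the dual program in terms of $\mathscr H$ and $\mathscr P$. We then find its greatest feasible point and read off its optimal points.

### 3.1 Problem reformulation

Let $\Gamma=X_0+\frac{\alpha}{1-\alpha}\Sigma\succ0$. Problem 3 of Guo et al. (2025), given by their equations (9)–(12), takes the following form.

**Problem 1** (Dual Problem). Over $F\in\mathcal S^{n+m}$ and $M\in\mathcal S^n$, maximize $\operatorname{Tr}(\Gamma M)$ subject to

$$F_{22}\succ0,\qquad M\preceq\mathscr P(F),\qquad F\preceq\mathscr H(\mathscr P(F)).$$

The pair $(W,Q)$ is always feasible. None of $F$, $M$ and $\mathscr P(F)$ is required to be positive semidefinite.

### 3.2 Optimal points of the dual problem

**Theorem 1.** Let Assumptions 1 and 2 hold and let $\alpha\in(0,1)$. Then (5) has a unique solution $P^*$, and the following statements hold.

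(i) The pair $(H^*,P^*)$ is feasible for Problem 1, and every feasible pair satisfies $F\preceq H^*$ and $M\preceq P^*$. In particular, $(H^*,P^*)$ is optimal for every $\Gamma\succ0$.

(ii) For every $\Gamma\succ0$, the optimal points are exactly the pairs $(F_\Lambda,P^*)$ with

$$F_\Lambda=(P^*\oplus0)+[-L^*\ \ I]^\top\Lambda\,[-L^*\ \ I],\qquad 0\prec\Lambda\preceq H^*_{22}.$$

Thus the optimal set is independent of $\Gamma$, and every optimal point has $M=P^*$ and $L_F=L^*$.

**Proof.** (i) Let $L$ be any gain as in Assumption 2(i). Under $u_k=Lx_k$, we have $\mathbb E[x_k^\top\mathscr T_L(Y)x_k]\le\alpha\,\mathbb E[x_{k+1}^\top Yx_{k+1}]$ for all $Y\succeq0$, the difference being $\alpha\operatorname{Tr}(Y\Sigma)$. Hence $\operatorname{Tr}(X_0\mathscr T_L^k(I))\le\alpha^k\,\mathbb E\|x_k\|^2=O(\alpha^k)$. Since $X_0\succ0$, the series

$$G=\sum_{k\ge0}\mathscr T_L^k(I)$$

converges. It satisfies $G\succeq I$ and $\mathscr T_L(G)=G-I$.

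Let $(F,M)$ be feasible and put $P=\mathscr P(F)$. Choose $c>0$ with $cI\succeq P$ and $cI\succeq W_L$, and define

$$P_0=cG,\qquad P_{k+1}=\mathscr R(P_k).$$

By (4), $P_1\preceq W_L+P_0-cI\preceq P_0$. As $\mathscr R$ is monotone and continuous, the sequence decreases in $\mathcal S_+^n$ to a solution $P^*$ of (5). By Lemma 1, this is the only solution.

We have $P\preceq P_0$. If $P\preceq P_k$, then $F\preceq\mathscr H(P)\preceq\mathscr H(P_k)$, and applying $\mathscr P$ gives $P\preceq P_{k+1}$. Passing to the limit,

$$M\preceq P\preceq P^*,\qquad F\preceq\mathscr H(P^*)=H^*.$$

Finally, $(H^*,P^*)$ is feasible because $H^*_{22}\succeq R\succ0$ and $\mathscr P(H^*)=P^*$.

(ii) By (i) and $\Gamma\succ0$, a feasible pair is optimal exactly when $M=P^*$. In that case (3) and (i) give

$$P^*\preceq\mathscr P(F)\preceq\overline{L^*}^{\top}F\,\overline{L^*}\preceq\overline{L^*}^{\top}H^*\,\overline{L^*}=P^*.$$

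Equality holds throughout, so $\mathscr P(F)=P^*$ and $L_F=L^*$. By (2), $F=F_\Lambda$ with $0\prec\Lambda=F_{22}\preceq H^*_{22}$.

Conversely, let $0\prec\Lambda\preceq H_{22}^*$. Then $\mathscr P(F_\Lambda)=P^*$, and (2) applied to $H^*$ shows that $F_\Lambda\preceq H^*=\mathscr H(P^*)$. So $(F_\Lambda,P^*)$ is feasible, and hence optimal. ∎

**Remark 2.** Theorem 2 of Guo et al. (2025) speaks of *the* optimal point $(F^*,M^*)$ and asserts that $F^*=H^*$ and $M^*=P^*$, independently of $\Gamma$. Their KKT argument addresses the optimality of $(H^*,P^*)$, which is contained in part (i), and does not address uniqueness. By part (ii), $M^*$ and the gain are unique, whereas $F^*$ never is: $\Lambda=\frac12H^*_{22}$ always gives a second optimal point. The identity $F^*=H^*$ holds for the greatest optimal point. If $\operatorname{Tr}(F)$ is added to the objective, part (i) shows that $(H^*,P^*)$ becomes the only optimal point.

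**Remark 3.** The earlier arguments pass through the closed loop of $L^*$. The KKT proof solves a Lyapunov equation for that loop to obtain a multiplier. To do so, it invokes mean square stability under $L^*$ and a lower bound on $\alpha$.

The Bellman inequality argument appears, for deterministic undiscounted systems, in Mehta and Meyn (2020, Propositions 2.1 and 2.3). In the present setting it gives $P-P^*\preceq\mathscr T_{L^*}^k(P-P^*)$. This step is short, but one must also construct $P^*$ and prove that $\mathscr T_{L^*}^k\to0$. With multiplicative noise and singular $Q$, the latter is normally done through a Lyapunov theorem or a spectral test for exactly detectable systems.

In the proof above, the bound $P\preceq P^*$ is carried along by the iteration that constructs $P^*$, and $L^*$ does not occur in part (i). Monotone Riccati iteration is itself classical; see Caines and Mayne (1970), and Lee (2021) for its Q-function form. The simplification comes from starting it above the feasible point and identifying the limit by Lemma 1.

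## 4. Example

Take $n=m=1$ and

$$A=2,\quad B=1,\quad A_1=1,\quad B_1=0,\quad \sigma=\tfrac13,\quad \alpha=\tfrac14,\quad Q=3,\quad R=6 .$$

Under $u_k=Lx_k$,

$$\mathbb E x_{k+1}^2=\big((2+L)^2+\tfrac13\big)\,\mathbb E x_k^2+\Sigma .$$

The gain $L=-2$ is stabilizing and $Q>0$, so Assumption 2 holds. Direct substitution gives

$$\mathscr H(P)=\begin{bmatrix}3+\frac{13}{12}P&\frac12P\\[2pt] \frac12P&6+\frac14P\end{bmatrix},\qquad P^*=12,\qquad H^*=\begin{bmatrix}16&6\\6&9\end{bmatrix},\qquad L^*=-\tfrac23 .$$

By Theorem 1, the optimal points are

$$F=\begin{bmatrix}12+4\theta&6\theta\\6\theta&9\theta\end{bmatrix},\qquad M=12,\qquad 0<\theta\le1 .$$

All of them give the gain $-\frac23$, and only $\theta=1$ gives $H^*$.

Here $(2+L^*)^2+\frac13=\frac{19}{9}>1$, so $L^*$ is not mean square stabilizing. This effect of discounting is known (de Brusse, Daafouz, Granzotto, Postoyan, & Nešić, 2025). It shows that the stability property invoked in the KKT proof does not follow from Assumptions 1 and 2. Theorem 1 applies nonetheless.

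## 5. Conclusions

Under mean square stabilizability and exact detectability, and for every discount factor in $(0,1)$, the Q-function matrix and the Riccati solution form the greatest feasible point of the dual program of Guo et al. (2025). This has been proved from the definitions, without multipliers and without analyzing the stability of the optimal closed loop. The program has other optimal points, but all of them return the same Riccati solution and the same gain.
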